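\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Prob}{\operatorname{Prob}}

\title{Exact Synergy in Graph Fusion at the Optimal Error Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The graph fusion embedding is known to have a synergistic effect: in the limit of many vertices, an additional graph does not increase the vertex classification error. In this paper, we remove the limit. We construct a randomized classifier on the encoder embedding whose error never increases when a graph is added, at every sample size, for all block matrices of the degree-corrected stochastic block model, and for every edgewise dependence between the graphs. The classifier may abstain, and abstentions count as errors. It also attains the minimax error exponent $D$ whenever $D\to\infty$, without knowing the block matrices, for sparse or dense graphs, and for up to $\exp\{o(nD/\log n)\}$ graphs. This range is sharp. In contrast, one informative graph can multiply the error of the original nearest-neighbor classifier by a factor exponential in $n$.
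\end{abstract}

\section{Introduction}

Many data sets record several kinds of relations among the same objects, such as different ties between people or different measurements of brain connectivity. These data form graphs $\A_1,\ldots,\A_M$ on a common vertex set. A basic task is to predict the label of a vertex from $n$ labeled vertices, and a basic requirement is that collecting another graph should not make the prediction worse.

The graph fusion embedding of Shen, Priebe, Larson and Trinh \cite{Fusion} concatenates the normalized encoder embeddings \cite{GEE} of the graphs and applies a nearest-neighbor classifier. Their main result, the synergistic effect \cite[Theorem 3]{Fusion}, states that for a fixed number of degree-corrected block models with fixed block matrices, the classification error satisfies
\begin{equation}\label{eq:old}
\lim_{n\to\infty}\{L_n(\A_1,\ldots,\A_M)-L_n(\A_1,\ldots,\A_{M_1})\}\le0\qquad(M_1\le M).
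\end{equation}
When the classes are separable, both errors tend to zero, and \eqref{eq:old} does not say which is smaller. Section~\ref{sec:ex} shows that the first can be exponentially larger than the second.

Other results on multiple graphs concern rates rather than monotonicity. Later work on the encoder embedding gives a central limit theorem and studies discriminant analysis \cite{Shen}. In the unsupervised problem, minimax exponents are known for independent layers \cite{PaulChen,CLM}, as are exponential bounds with degree correction \cite{ALA}. Avrachenkov, Dreveton and Leskel\"a \cite{ADL} obtain sharp thresholds for dependent layers when the joint edge distribution is one of two laws, within and between classes. Consistency is known under other dependence models \cite{BC,Shi}. To our knowledge, none of these works compares the finite-sample errors before and after a graph is added.

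We give a classifier for which
\begin{equation}\label{eq:new}
L_n(\A_1,\ldots,\A_M)\le L_n(\A_1,\ldots,\A_{M_1})\qquad\text{for every }n,
\end{equation}
separately for every class, parameter value and edgewise dependence (Theorem~\ref{thm:syn}). A classifier that ignores the data also satisfies \eqref{eq:new}, so the inequality matters only together with accuracy. We prove a finite-sample error bound for the same classifier (Theorem~\ref{thm:upper}), and show that both its exponent and the number of graphs it tolerates are optimal (Theorem~\ref{thm:lower}).

The construction borrows several ideas. Updating a classifier only after a verified improvement, and paying for false updates with decreasing random noise, come from work on monotonicity in the sample size \cite{VML,Monotone}. That work uses held-out data, which cannot detect errors below $1/n$. Our errors are exponentially small, so we verify improvements through moment generating functions, using the convex-programming tests of Goldenshluger, Juditsky and Nemirovski \cite{GJN}. For one observation from sources with known marginals, de Oliveira, Ishii and Lin \cite{OIL} identified the least favorable dependence as the Blackwell supremum \cite{BR} and showed that robust rules assign each local comparison to its best source. Lemma~\ref{lem:poly} builds on their result. Our contributions are exact synergy at the optimal exponent with unknown parameters, and the sharp limit on the number of graphs. All theorem proofs are in the appendix.

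\section{Method}

\subsection{Main Algorithm}

Vertices $1,\ldots,n$ have known labels $\Y_i\in\{1,\ldots,K\}$, where $K\ge2$. Class $k$ contains $n_k\ge2$ of them, and $n_*=\min_kn_k$. Vertex $0$ is to be classified. The following are fixed in advance:
\begin{itemize}
\item an upper bound $N$ on the number of graphs;
\item a range $[a,b]$, with $0<a\le1\le b$, for the degree parameter of vertex $0$;
\item a partition of $\{1,\ldots,N\}$ into groups known to be independent of each other, the default being a single group;
\item a parameter $\nu\in\{1,N\}$, with $\nu=1$ when graphs are added in order and $\nu=N$ when arbitrary subsets are to be compared.
\end{itemize}

For $w\in\mathbb R^d$ and $p\in[0,1]^d$, let $\Lambda(w,p)$ be the maximum of $E\exp(w\cdot X)$ over all random vectors $X\in\{0,1\}^d$ with mean $p$. For a set $S$ of graphs and arrays $w,p$ indexed by $S\times\{1,\ldots,K\}$, put
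\[
\langle w,p\rangle_n=\sum_{m,c}n_cw_{mc}p_{mc},\qquad
\Psi(w,p)=\sum_{G,c}n_c\log\Lambda(w_{Gc},p_{Gc}).
\]
Here and below, $G$ runs over the nonempty intersections of $S$ with the groups, and $w_{Gc}=(w_{mc})_{m\in G}$.

\begin{itemize}
\item \textbf{Input}: Binary graphs $\{\A_m,\ m\in S\}$ with $S\subseteq\{1,\ldots,N\}$, and the known labels.

\item \textbf{Step 1}: Compute the encoder embedding and its class means, with both sums over labeled vertices:
\[
\Z_m(i,c)=\frac1{n_c}\sum_{j:\Y_j=c}\A_m(i,j),\qquad
\hat\B_m(k,c)=\frac1{n_k}\sum_{i:\Y_i=k}\Z_m(i,c).
\]
Let $z=(\Z_m(0,c))_{m,c}$ be the unnormalized fusion embedding of vertex $0$.

\item \textbf{Step 2}: For integers $x\ge1$, set
\[
r(x)=\frac{2\sqrt{x+5\log(nN)}}{n_*},\qquad \delta(x)=\frac{e^{-x}}{16K\nu}.
\]
For block matrices $\B'$, let $\cC_k(\B',r)$ consist of all arrays $\theta\beta$ with entries in $[0,1]$ such that $\theta\in[a,b]$ and $|\sqrt{\beta_{mc}}-\sqrt{\B'_m(k,c)}|\le r$ for all $m,c$. This set is compact and convex.

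\item \textbf{Step 3}: For $k<l$, a \emph{certificate of level $x$} for sets $\cC_k,\cC_l$ is a triple $(w,\tau,t)$, with $\tau\in\mathbb R$ and $0<t<1$, such that
\begin{equation}\label{eq:cert}
\begin{aligned}
\max_{p\in\cC_k}\Psi(tw,p)-t\tau&\le\log\delta(x),\\
\max_{q\in\cC_l}\Psi(-(1-t)w,q)+(1-t)\tau&\le\log\delta(x).
\end{aligned}
\end{equation}
Let $\ell_{kl}(\B',j)$ be the largest $x$ for which $\cC_k(\B',jr(x))$ and $\cC_l(\B',jr(x))$ have a certificate of level $x$, or $0$ if there is none. Compute
\[
x_{kl}=x_{lk}=\ell_{kl}(\hat\B,1),\qquad \check x=\min_{k<l}\ell_{kl}(\hat\B,3).
\]

\item \textbf{Step 4}: Call the pair $k,l$ \emph{decided} if $x_{kl}\ge1$. For each decided pair, find the shortest initial segment of $S$ that already attains level $x_{kl}$. Choose a certificate of that level by a fixed rule applied to this segment, and pad $w$ with zeros.

\item \textbf{Output}: The embedding $z$, the levels, and the certificates.
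\end{itemize}

We use three elementary facts throughout. A certificate remains one if the sets shrink or the level is lowered. Levels do not decrease when $S$ grows, by padding with zeros. Finally, two sets with a common point $p$ have no certificate: Jensen's inequality gives $\Psi(w,p)\ge\langle w,p\rangle_n$, so \eqref{eq:cert} would imply $\langle w,p\rangle_n<\tau<\langle w,p\rangle_n$. In particular, all levels are below $n^2$, since both sets contain $0$ once $r(x)\ge1$.

\subsection{Subsequent Classification}

In a decided pair $k<l$, class $l$ wins if $\langle w,z\rangle_n>\tau$, and class $k$ wins otherwise. Let $u_k$ be the number of undecided pairs containing $k$, and define
\[
s_{kl}=\frac{e^{-x_{kl}}}{K}\Big(1-\frac{|S|}{2N}\Big),\qquad
\omega_k=\frac1{1+u_k}\prod_{l:\,x_{kl}\ge1}(1-s_{kl}),\qquad
\sigma=1-e^{-\check x}\,\frac{N-|S|}{nN}.
\]
Set $h_k=\omega_k$ if $k$ wins all its decided pairs, and $h_k=0$ otherwise. Any two classes with $h_k>0$ form an undecided pair, so $\sum_kh_k\le1$.

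The classifier outputs $\hat\Y=k$ with probability $\sigma h_k$. With the remaining probability it outputs the label $0$, meaning unknown, which counts as an error. We write
\[
L_n(S)=\Prob(\hat\Y\ne\Y_0),\qquad L_n(\A_1,\ldots,\A_M)=L_n(\{1,\ldots,M\}).
\]
There is also a \emph{non-abstaining version}. It replaces every $x_{kl}$ by $\min_{k<l}x_{kl}$ before Step 4, and replaces the output $0$ by a uniformly random class.

\subsection{Computational Complexity}

Step 1 takes one pass over the edges. The later steps use only $z$ and the $|S|K^2$ class means, and $\Lambda$ is evaluated by sorting (see the appendix). Divide the two inequalities in \eqref{eq:cert} by $t$ and $1-t$, and put $\alpha=1/t$, $\alpha'=1/(1-t)$. They become jointly convex and positively homogeneous in $(w,\tau,\alpha,\alpha')$, so the relation $1/\alpha+1/\alpha'=1$ can be dropped. By bisection, Steps 3 and 4 require $O(K^2\log(nN))$ convex feasibility problems in at most $|S|K+3$ variables.

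\section{Theory on Binary Graphs}

\subsection{The Stochastic Block Model}\label{sec:model}

We use the undirected degree-corrected stochastic block model (DC-SBM) without loops, conditionally on all labels and degrees. For symmetric matrices $\B_m$ and $i<j$,
\[
\A_m(i,j)\sim\operatorname{Bernoulli}\big(\theta_i\theta_j\B_m(\Y_i,\Y_j)\big),
\]
where $\theta_i\theta_j\B_m(\Y_i,\Y_j)\le1$ for all $i\ge0$ and $j\ge1$. The positive degrees $\theta_1,\ldots,\theta_n$ are normalized to average one in each class, and $\theta_0\in[a,b]$.

The vectors $(\A_m(i,j))_{m\in G}$, indexed by groups and pairs $i<j$, are independent. The joint distribution within each vector, which we call its coupling, is arbitrary. It may differ from pair to pair and may depend on the labels and degrees, including those of vertex $0$.

If degrees are drawn at random from $[\theta_{\min},\theta_{\max}]\subset(0,\infty)$, then conditioning and normalizing gives this model with $b=1/a=\theta_{\max}/\theta_{\min}$. For the error rates only, we assume that for some $\kappa,\eta\in(0,1)$,
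\begin{equation}\label{eq:reg}
n_*\ge\kappa n,\qquad b\,\B_m(k,c)\le1-\eta\quad\text{for all }m,k,c.
\end{equation}
The block matrices may depend on $n$ and have any rank. Their entries may be zero or of different orders.

\subsection{Convergence of the Classification Error}

For $p,q\in[0,1]^d$, $u>0$ and $0<t<1$, define
\begin{align*}
R(u)&=\min_{m}\big\{\min(up_m,q_m)+\min(u(1-p_m),1-q_m)\big\},\\
H_t(p,q)&=t(1-t)\int_0^\infty u^{t-2}R(u)\,du.
\end{align*}
Thus $R(u)$ is the smallest weighted testing error obtainable from one graph, and the best graph may change with $u$. With $\B_G(k,c)=(\B_m(k,c))_{m\in G}$, the exponent of $S$ is
\[
D_S=\min_{k<l}\ \sup_{0<t<1}\ \min_{\theta,\theta'\in[a,b]}\ \sum_{G,c}-n_c\log H_t\big(\theta\B_G(k,c),\theta'\B_G(l,c)\big).
\]
Let $g_S$ be the number of groups that meet $S$.

\begin{theorem}\label{thm:upper}
Suppose the graphs follow the model in Section~\ref{sec:model} and \eqref{eq:reg} holds. For every $\gamma\in(0,1)$ there is $C=C(\gamma,\eta,\kappa,b)$ such that, for all $n$ and all nonempty $S'\subseteq S$, both versions of the classifier satisfy
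\[
L_n(S)\le90K\nu\,\exp\Big\{-(1-\gamma)D_{S'}+C\,g_{S'}\frac{\log n}{n}\big(D_{S'}+\log(nN)\big)\Big\}.
\]
\end{theorem}

The bound $N$ can therefore be generous. With one group and $\nu=1$, taking $N=\lceil e^{n/\log n}\rceil$ costs only a constant factor.

\subsection{Optimal Separation}

The first part of the next theorem matches the exponent in Theorem~\ref{thm:upper}. The second shows that the term $\log n\log N/n$ is necessary, including its factor $\log n$.

\begin{theorem}\label{thm:lower}
(a) Assume \eqref{eq:reg}. For every classifier based on the graphs in $S$, even one that knows the block matrices, there are a label $\Y_0$, degrees and couplings under which its error is at least
\[
\tfrac12\exp\big\{-D_S-5\eta^{-1/2}(1+D_S)^{3/4}\big\}.
\]
(b) Take $K=2$, $n_1=n_2$, $a=b=1$, one group, and $1\le d_n\le\sqrt n$. For large $n$, there is a finite family of models with $N$ graphs, where $\log N=O(nd_n/\log n)$, all satisfying \eqref{eq:reg} with $\eta=1/2$ and $D_{\{1,\ldots,N\}}\ge d_n$, such that every classifier has error at least $1/2-o(1)$ on some member.
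\end{theorem}

Fix $\eta,\kappa,b$, and take one group and $\nu=1$. By Theorems~\ref{thm:upper} and~\ref{thm:lower}(a), whenever
\[
D_S\to\infty\qquad\text{and}\qquad\log N=o(nD_S/\log n),
\]
the worst error of our classifier over $\Y_0$, degrees and couplings is $\exp\{-(1+o(1))D_S\}$, and no classifier has a larger exponent. Part (b) shows that $o$ cannot be replaced by $O$. For bounded $N$, optimality holds for every grouping and both values of $\nu$ as soon as $D_S\to\infty$.

For singleton groups and $a=b=1$, there are no degrees or couplings to maximize over in the standard block model, and $D_S$ is the smallest Chernoff information between two classes. In the balanced planted partition model it equals $(n/K)\sum_mI_m$, where $I_m$ is the R\'enyi divergence of order $1/2$ between the two edge laws of graph $m$. This is the known exponent for independent layers \cite{PaulChen}.

\subsection{The Exact Synergistic Effect}

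\begin{theorem}\label{thm:syn}
Suppose the graphs follow the model in Section~\ref{sec:model}. The following hold for every $n$, every label $\Y_0$, and all block matrices, degrees and couplings.
\begin{enumerate}
\item[(a)] If $\nu=1$, then $L_n(\A_1,\ldots,\A_M)\le L_n(\A_1,\ldots,\A_{M_1})$ for all $1\le M_1\le M\le N$.
\item[(b)] If $\nu=N$, then $L_n(T)\le L_n(S)$ for all nonempty $S\subseteq T\subseteq\{1,\ldots,N\}$.
\item[(c)] The non-abstaining version also satisfies (a) and (b), provided \eqref{eq:reg} holds and the bound of Theorem~\ref{thm:upper} for the smaller collection is below one.
\end{enumerate}
\end{theorem}

Parts (a) and (b) need no separation between the classes. In part (c), nothing beyond \eqref{eq:reg} is asked of the added graphs.

Some departure from exact Bayes optimality is unavoidable. Suppose the rule for $\A_1$ is the unique Bayes rule for some prior, and let $\A_2$ be an independent Erd\H{o}s--R\'enyi graph. Then \eqref{eq:new} forces the rule for $(\A_1,\A_2)$ to agree with it at every value of $\A_2$, so the second graph is never used. Our theorems show that the necessary departure costs nothing in the minimax exponent.

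We also retain the limiting statement \eqref{eq:old} when the degree range is unknown and different graphs are dependent across vertex pairs. Let $[k]_S$ be the set of classes whose concatenated row $(\B_m(l,c))_{m\in S,\,c\le K}$ is proportional to that of class $k$.

\begin{theorem}\label{thm:limit}
Fix $N$ and block matrices with nonzero rows. Let the labels be i.i.d.\ with positive class probabilities, and let the degrees be i.i.d., positive, bounded and independent of the labels. Given these, assume only that each graph separately is a DC-SBM. With one group and $b=1/a=\log n$,
\[
\Prob(\hat\Y\ne\Y_0\mid\Y_0=k)\longrightarrow1-1/|[k]_S|.
\]
\end{theorem}

The limit does not increase with $S$. It is zero whenever the perfect separation condition of \cite[Theorem 2]{Fusion} holds.

\section{Extension to General Graphs}

\subsection{A General Graph Model}

Let $(X_i,\Y_i)$, $0\le i\le n$, be i.i.d., and let $(\A_m(i,j))_{m\le N}=f(X_i,X_j,\xi_{ij})$, where $f$ is measurable and the $\xi_{ij}$ are i.i.d.\ and independent of the vertices. This covers weighted graphs, latent position graphs, and distance or kernel matrices. The error $L_n$ now averages over all these variables.

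\subsection{Vertex Classification under General Graphs}

Here we apply the held-out approach of \cite{VML,Monotone} directly, at an additive cost. Hold out $v=\lfloor n/2\rfloor$ labeled vertices. Let $\psi_m$ be any classifier trained on the other labeled vertices using $\A_1,\ldots,\A_m$, which classifies a vertex from its edges to them. The nearest-neighbor rule of \cite{Fusion} is one choice. Let $\hat\alpha_m$ be its held-out accuracy, and let $\psi_0$ guess uniformly, with $\hat\alpha_0=1/K$.

Put $\epsilon=\{\log(4KnN^2)/(2v)\}^{1/2}$ and $j_0=0$. Set $j_m=m$ if $\hat\alpha_m>\hat\alpha_{j_{m-1}}+2\epsilon$, and $j_m=j_{m-1}$ otherwise. Given $M$ graphs, use $\psi_{j_M}$ with probability $1-(N-M)/(nN)$, and output $0$ otherwise.

\begin{theorem}\label{thm:general}
Under the general graph model, this classifier satisfies \eqref{eq:new} for all $n\ge2$ and $M_1\le M\le N$. Moreover,
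\[
L_n(\A_1,\ldots,\A_M)\le\min_{m\le M}\Prob(\psi_m\ne\Y_0)+4\epsilon+2/n.
\]
\end{theorem}

\section{Examples}\label{sec:ex}

\subsection*{Example 1}

The classifier of \cite{Fusion} violates \eqref{eq:new} by an exponential factor. Take two classes of size $n/2$, unit degrees, and independent graphs with
\[
\B_1=\frac14\begin{bmatrix}2&1\\1&2\end{bmatrix},\qquad
\B_2=\rho\begin{bmatrix}4&1\\1&4\end{bmatrix},\qquad 0<\rho\le0.1\text{ fixed}.
\]
By Hoeffding's inequality and a union bound, all normalized embeddings lie within any fixed distance of their class centers, except with exponentially small probability. The 5-nearest-neighbor error using $\A_1$ is thus at most $e^{-c_0n}$ for large $n$, with an absolute constant $c_0>0$.

The squared distance between the centers is $2/5$ in graph 1 and $18/17$ in graph 2. Change the distribution so that the edges of vertex $0$ in graph 2 follow the other class. The fused classifier then errs with probability tending to one. By the law of large numbers, the log-likelihood ratio of this change is, under the new distribution,
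\[
\frac{3\rho n}{2}\log\frac{4(1-\rho)}{1-4\rho}+o_P(n)\le2.7\rho n+o_P(n).
\]
The true error using both graphs is therefore at least $e^{-3\rho n}$ for large $n$. If $\rho<c_0/6$, adding $\A_2$ multiplies the error by at least $e^{c_0n/2}$, although $\A_2$ alone separates the classes.

\subsection*{Example 2}

Fusion can beat the best single graph by an unbounded factor in the exponent, whatever the coupling. In the family constructed for Theorem~\ref{thm:lower}(b), with the notation of that proof, the fused exponent is at least $nJ\varepsilon^2/128$, where $J=\lfloor(\log n)/4\rfloor$. For one graph, $-\log H_t$ is at most either Kullback--Leibler divergence, and hence at most the $\chi^2$ bound $2\varepsilon^2$. The ratio of exponents is at least $J/256$.

\section{Discussion}

The synergistic effect can hold exactly at every sample size, with no loss in the minimax exponent. Our optimality is worst-case over the couplings within each group. Under a favorable coupling that is not declared through the groups, another classifier may be more accurate. Three questions remain: whether the factor $\nu=N$ is needed to compare arbitrary subsets, whether abstention can be avoided with no condition on the signal, and whether the additive cost in Theorem~\ref{thm:general} can be reduced for structured latent position models.

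\appendix
\section{Theorem Proofs}

We use two published results besides standard tail bounds.
\begin{itemize}
\item \emph{Comonotonic bound} \cite{Dhaene}. If bounded random variables $X_i$ have quantile functions $F_i^{-1}$ and $V$ is uniform on $(0,1)$, then $Ef(\sum_iX_i)\le Ef(\sum_iF_i^{-1}(V))$ for every convex $f$.
\item \emph{Minimax theorem} \cite{Sion}. For a continuous convex--concave function on a product of convex sets, one of them compact, the infimum and supremum can be interchanged.
\end{itemize}
By the first, $\Lambda(w,p)$ is attained by $X_m=1\{V<p_m\}$ for $w_m\ge0$ and $X_m=1\{V>1-p_m\}$ for $w_m<0$. So $\Lambda$ is continuous. Mixing distributions shows that $\Lambda$, and hence $\log\Lambda$, is concave in $p$. As a maximum of cumulant generating functions, $\log\Lambda$ is convex in $w$.

\subsection{Auxiliary Lemmas}

Given $p,q\in[0,1]^d$, call $(0,0)$, $(1,1)$, $(p_m,q_m)$ and $(1-p_m,1-q_m)$ the \emph{generating points}, and let $\mathcal P$ be their convex hull. Let $(P_s,Q_s)$, $0\le s\le J$, be the edge vectors along its upper boundary from $(0,0)$ to $(1,1)$. Then $P$ and $Q$ are probability vectors, and the slopes $\lambda_s=Q_s/P_s\in[0,\infty]$ decrease. Hence
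\[
R(u)=\min_{(\xi,\zeta)\in\mathcal P}(u\xi+1-\zeta)=\sum_s\min(uP_s,Q_s),
\qquad H_t(p,q)=\sum_sP_s^{1-t}Q_s^t,
\]
the last identity following by termwise integration. Thus $-\log H_t$ is nonnegative and concave in $t$. The integral formula shows that $H_t$ is continuous and concave in $(p,q)$. If all entries are at most $1-\eta$, then $R(u)\ge\eta\min(u,1)$, so $H_t\ge\eta$.

For $u\ge1$, let $e(u)$ be the maximum of $\zeta-u\xi$ over the generating points. It is nonincreasing and lies in $[0,1]$. Put $I_t(p,q)=\int_1^\infty u^{t-2}e(u)\,du$. Splitting the integral of $u^{t-2}\{\min(u,1)-R(u)\}$ at $1$, and substituting $1/u$ on $(0,1)$, gives
\begin{equation}\label{eq:split}
1-H_t(p,q)=t(1-t)\{I_t(p,q)+I_{1-t}(q,p)\}.
\end{equation}

\begin{lemma}\label{lem:poly}
(i) There is a Markov kernel from $\{0,\ldots,J\}$ to $\{0,1\}^d$ that maps $P$ to a distribution with mean $p$ and $Q$ to one with mean $q$.

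(ii) Nonempty compact convex sets $\cC_k,\cC_l$ have a certificate of level $x$ if, for some $t\in(0,1)$,
\[
\max_{p\in\cC_k,\,q\in\cC_l}\ \sum_{G,c}n_c\log H_t(p_{Gc},q_{Gc})<\log\delta(x).
\]
\end{lemma}

\begin{proof}
(i) The set $\{\sum_sf_s(P_s,Q_s):0\le f_s\le1\}$ is convex, symmetric about $(1/2,1/2)$, and contains the upper boundary. It therefore contains $\mathcal P$. Write $(p_m,q_m)=\sum_sf_s^m(P_s,Q_s)$. Given $s$, draw independent Bernoulli variables with means $f_s^m$.

(ii) For a single block, put $\Phi(w;p,q)=(1-t)\log\Lambda(tw,p)+t\log\Lambda(-(1-t)w,q)$. We first prove
\begin{equation}\label{eq:inf}
\inf_w\Phi(w;p,q)\le\log H_t(p,q).
\end{equation}
Suppose $p,q\in(0,1)^d$, so that all slopes are positive and finite. For $1\le s\le J$, the vertex $(\xi_s,\zeta_s)=\sum_{i<s}(P_i,Q_i)$ is a generating point. So some function $\chi_s(X)$, of the form $X_m$ or $1-X_m$, has mean $\xi_s$ when $EX=p$ and mean $\zeta_s$ when $EX=q$. Consider the affine function
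\[
\phi(X)=\log\lambda_J+\sum_{s=1}^J\chi_s(X)\log\frac{\lambda_{s-1}}{\lambda_s}.
\]
The coefficients of the $\chi_s$ are positive. If each $\chi_s$ is replaced by $1\{V<\xi_s\}$, then $\phi=\log\lambda_s$ with probability $P_s$. The comonotonic bound gives $Ee^{t\phi}\le\sum_sP_s\lambda_s^t=H_t$ whenever $EX=p$. Likewise, $Ee^{-(1-t)\phi}\le\sum_sQ_s\lambda_s^{t-1}=H_t$ whenever $EX=q$. Take $w$ to be the linear part of $\phi$. The constant term cancels in $\Phi$, which proves \eqref{eq:inf}.

For general $y=(p,q)$, let $y_0$ have all entries $1/2$ and put $y_\epsilon=(1-\epsilon)y+\epsilon y_0$. Jensen's inequality gives $\Phi(w;y_0)\ge0$, so concavity gives $(1-\epsilon)\Phi(w;y)\le\Phi(w;y_\epsilon)$. Take the infimum over $w$ and let $\epsilon\to0$.

Now apply \eqref{eq:inf} to each block $(G,c)$ and use the minimax theorem. We obtain $w$ with $(1-t)U_k+tU_l<\log\delta(x)$, where $U_k,U_l$ are the two maxima in \eqref{eq:cert}. With $\tau=U_k-U_l$, both left sides of \eqref{eq:cert} equal $(1-t)U_k+tU_l$.
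\end{proof}

Let $\cE(x)$ be the event that $|\sqrt{\hat\B_m(k,c)}-\sqrt{\B_m(k,c)}|\le r(x)$ for all $m,k,c$. These events increase with $x$. They depend only on the training data, meaning the edges among labeled vertices.

\begin{lemma}\label{lem:valid}
We have $\Prob(\cE(x)^c)\le e^{-x}/(8KnN)$. Given training data in $\cE(x)$, the class $\Y_0$ loses a pair decided by a certificate of level $x'\ge x$ with probability at most $\delta(x')$.
\end{lemma}

\begin{proof}
A sum $X$ of independent Bernoulli variables with mean $\mu$ satisfies $\Prob(|\sqrt X-\sqrt\mu|>\sqrt y)\le2e^{-y}$. This follows from the Chernoff bound and the inequality $v\log(v/\mu)-v+\mu\ge(\sqrt v-\sqrt\mu)^2$. Apply it with $y=x+5\log(nN)$ to $n_kn_c\hat\B_m(k,c)$ for $k\ne c$, and to $n_k^2\hat\B_m(k,k)/2$. Each $\sqrt{\hat\B_m(k,c)}$ is then within $\sqrt{2y}/n_*$ of $\sqrt{E\hat\B_m(k,c)}$, except with probability $2e^{-y}$.

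The off-diagonal estimates are unbiased, while
\[
E\hat\B_m(k,k)=\B_m(k,k)\Big(1-n_k^{-2}\sum_{i\ge1:\,\Y_i=k}\theta_i^2\Big).
\]
Since $\theta_i\sqrt{\B_m(k,k)}\le1$, this bias is at most $1/n_k$ on the square-root scale. As $y\ge3$, we have $\sqrt{2y}+1\le2\sqrt y$. A union bound and $n\ge2K$ give $\Prob(\cE(x)^c)\le2NK^2e^{-y}\le e^{-x}/(8KnN)$.

Let $\Y_0=k$ and $p_{mc}=\theta_0\B_m(k,c)$. On $\cE(x)$ we have $p\in\cC_k(\hat\B,r(x'))$. The edges of vertex $0$ are independent of the training data. By concavity and the degree normalization, for every $w$,
\[
\log Ee^{\langle w,z\rangle_n}\le\sum_{G,c}\ \sum_{j\ge1:\,\Y_j=c}\log\Lambda(w_{Gc},\theta_jp_{Gc})\le\Psi(w,p).
\]
Markov's inequality and the appropriate line of \eqref{eq:cert} finish the proof.
\end{proof}

The next lemma controls the effect of estimation, uniformly in the number of graphs in a group.

\begin{lemma}\label{lem:stable}
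Let $p,q\in[0,1-\eta]^d$ and $p',q'\in[0,1]^d$. Suppose $|\sqrt{p'_m}-\sqrt{p_m}|$ and $|\sqrt{q'_m}-\sqrt{q_m}|$ are at most $\varepsilon$ for all $m$, where $\varepsilon\ge1/n$. If $0<\gamma\le1/2$ and $\gamma\le t\le1-\gamma$, then
\[
-\log H_t(p',q')\ge-(1-3\gamma/\eta)\log H_t(p,q)-C(\gamma,\eta)\,\varepsilon^2\log n.
\]
\end{lemma}

\begin{proof}
Put $\varepsilon_1=2\varepsilon/\sqrt\eta$. We have $|\sqrt{1-p'_m}-\sqrt{1-p_m}|\le|p'_m-p_m|/\sqrt\eta\le\varepsilon_1$, and similarly for $q$. So corresponding generating points $(\xi,\zeta)$ and $(\xi',\zeta')$ differ by at most $\varepsilon_1$ in the square root of each coordinate. For $0<s\le1$, the inequality $(\alpha+\varepsilon_1)^2\le(1+s)\alpha^2+(1+1/s)\varepsilon_1^2$ gives
\[
\zeta'\ge\frac{\zeta}{1+s}-\frac{\varepsilon_1^2}{s},\qquad
\xi'\le(1+s)\xi+\frac{2\varepsilon_1^2}{s}.
\]
For $u>1$, choose $v=1+(1+\gamma)(u-1)$ and $s=\sqrt{v/u}-1$. Then $\gamma(u-1)/(3u)\le s\le\gamma$. Writing $\tilde e$ for the function $e$ of $(p',q')$, we obtain
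\[
\tilde e(u)\ge\frac{e(v)}{1+s}-\frac{3u\varepsilon_1^2}{s}
\ge\frac{e(v)}{1+\gamma}-\frac{9u^2\varepsilon_1^2}{\gamma(u-1)}.
\]
Let $U=\gamma^{-1/\gamma}$. Multiply by $u^{t-2}$, which is at least $v^{t-2}$, and integrate over $[1+n^{-2},U]$:
\[
I_t(p',q')\ge(1+\gamma)^{-2}\int_{1+2n^{-2}}^Uv^{t-2}e(v)\,dv-\frac{9U\varepsilon_1^2}{\gamma}\log(Un^2).
\]
The part of $I_t(p,q)$ below $1+2n^{-2}$ is at most $2\varepsilon^2$. Since $e$ is nonincreasing, the part above $U$ is
\[
U^{t-1}\int_1^\infty y^{t-2}e(Uy)\,dy\le\gamma I_t(p,q).
\]
Therefore $I_t(p',q')\ge(1-3\gamma)I_t(p,q)-C\varepsilon^2\log n$. The same holds for $I_{1-t}$ with the arguments exchanged.

Write $H=H_t(p,q)$ and $H'=H_t(p',q')$. By \eqref{eq:split}, $H'-H\le3\gamma(1-H)+C\varepsilon^2\log n$. The claim follows from $\log H'\le\log H+(H'-H)/H$, together with $H\ge\eta$ and $1-H\le-\log H$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

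Write $D=D_{S'}$, and let $-\Delta$ be the expression in braces in the theorem. Let $x$ be the largest integer with $x+\log(16K\nu)<\Delta$. If $x<1$, the stated bound exceeds one. So assume $x\ge1$, and note that $x\le D$.

Fix $k<l$, work with the graphs in $S'$, and let $F(t)$ be the minimum over $\theta,\theta'$ in the definition of $D$. It is concave and nonnegative. With $\gamma_0=\gamma\eta/5$, we have $F((1-2\gamma_0)t+\gamma_0)\ge(1-2\gamma_0)F(t)$. So some $t\in[\gamma_0,1-\gamma_0]$ has $F(t)\ge(1-2\gamma_0)D$.

Each member of $\cC_k(\B,4r(x))$ is within $\varepsilon=4\sqrt b\,r(x)$, on the square-root scale, of $(\theta\B_m(k,c))_{m,c}$ for some $\theta\in[a,b]$. The same holds for $l$. Applying Lemma~\ref{lem:stable} with $\gamma_0$ to every block shows that all $p,q$ in these two sets satisfy
\[
-\sum_{G,c}n_c\log H_t(p_{Gc},q_{Gc})
\ge(1-\gamma)D-Cg_{S'}\frac{\log n}{n}\big(x+\log(nN)\big)
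\ge\Delta>-\log\delta(x).
\]
This fixes the constant $C$. By Lemma~\ref{lem:poly}(ii),
\begin{equation}\label{eq:pop}
\ell_{kl}(\B,4)\ge x\qquad\text{for all }k<l,
\end{equation}
first for $S'$ and hence for $S$.

On $\cE(x)$ we have $\cC_k(\hat\B,3r(x))\subseteq\cC_k(\B,4r(x))$. Thus $\check x$ and all $x_{kl}$ are at least $x$, which gives $1-\sigma\le e^{-x}/n$ and $1-\omega_k\le e^{-x}$. By Lemma~\ref{lem:valid}, for either version,
\[
L_n(S)\le\Prob(\cE(x)^c)+\frac{e^{-x}}n+e^{-x}+(K-1)\delta(x)\le2e^{-x}\le32eK\nu e^{-\Delta}.
\]
Since $32e<90$, the theorem follows. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

\emph{Part (a).} Write $D=D_S$. By the minimax theorem, there are $k,l,\theta,\theta'$ for which the supremum over $t$ of the sum defining $D$ equals $D$. Give the labeled vertices unit degrees and any fixed couplings. Compare $(\Y_0,\theta_0)=(k,\theta)$ with $(l,\theta')$.

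For each $G$ and labeled vertex $j$, generate $(\A_m(0,j))_{m\in G}$ through the kernel in Lemma~\ref{lem:poly}(i). Let $\mathbb P$ and $\mathbb Q$ be the product distributions of the inputs to these kernels under the two hypotheses. Revealing the inputs can only help, so the two errors sum to at least $\sum\min(\mathbb P,\mathbb Q)$.

We use the tilting argument of \cite{SGB}. The function $\mu(t)=\log\sum\mathbb P^{1-t}\mathbb Q^t$ is convex, with $-D\le\mu\le0$. Let $t$ minimize it on $[\gamma,1-\gamma]$, where $\gamma=(1+D)^{-1/4}/2$. Under the distribution $e^{-\mu(t)}\mathbb P^{1-t}\mathbb Q^t$, the variable $W=\log(\mathbb Q/\mathbb P)$ has mean $\mu'(t)$ and variance $\mu''(t)$. With expectation under this distribution, Jensen's inequality gives
\[
\sum\min(\mathbb P,\mathbb Q)=Ee^{\mu-\max\{tW,-(1-t)W\}}
\ge\exp\big\{-D-\max(t\mu',-(1-t)\mu')-\sqrt{\mu''}\big\}.
\]
If $\mu'>0$, then $t=\gamma$, and convexity gives $\mu+(1-t)\mu'\le0$. Hence $t\mu'\le2\gamma D$. The case $\mu'<0$ is symmetric.

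For the variance, $e^y\ge1+y+\max(y,0)^2/2$ implies
\[
(1-t)e^{-ty}+te^{(1-t)y}-1\ge\gamma^2y^2/4.
\]
For one factor $(P,Q)$, take $y=\log\lambda_s$, multiply by $P_s^{1-t}Q_s^t$, and sum over the common support. This gives $\sum_sP_s^{1-t}Q_s^t\log^2\lambda_s\le4(1-H_t)/\gamma^2$. Dividing by $H_t\ge\eta$ and summing over the factors yields $\mu''\le4D/(\eta\gamma^2)$. Finally,
\[
2\gamma D+\frac2\gamma\sqrt{D/\eta}\le5\eta^{-1/2}(1+D)^{3/4}.
\]

\emph{Part (b).} Put
\[
J=\Big\lfloor\frac{\log n}{4}\Big\rfloor,\qquad
\varepsilon^2=\frac{128d_n}{nJ},\qquad
N_0=\lceil ne^{2\varepsilon^2n^2}\rceil,\qquad N=JN_0.
\]
Then $\log N=O(nd_n/\log n)$, and the densities $\rho_s=4^s\varepsilon^2$, $1\le s\le J$, tend to zero uniformly. For each $s$, take $N_0$ graphs with all block probabilities equal to $\rho_s$, except that one of them has diagonal entries $\rho_s(1+2^{-s})$. All graphs are independent and all degrees are one. The family consists of all choices of $\Y_0$ and of the exceptional graphs.

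For $k=1$ and $l=c=2$, we have $e(u)\ge\rho_s2^{-s-1}$ when $2^{-s-2}<u-1\le2^{-s-1}$. These intervals are disjoint, and $u^{-3/2}\ge1/2$ on them. So $I_{1/2}\ge J\varepsilon^2/16$. By \eqref{eq:split}, the exponent is at least $(n/2)J\varepsilon^2/64=d_n$.

Fix $\Y_0$ and choose the exceptional graphs independently and uniformly. Compare this mixture with the null model that has no exceptional graph. An altered edge has $\chi^2$ divergence $\varepsilon^2/(1-\rho_s)\le2\varepsilon^2$, and each graph has at most $n^2$ vertex pairs. The second moment of the likelihood ratio under the null is therefore at most
\[
\big(1+e^{2\varepsilon^2n^2}/N_0\big)^J\le(1+1/n)^J\to1.
\]
The mixtures for $\Y_0=1$ and $\Y_0=2$ are thus within $o(1)$ of the same distribution in total variation. Every classifier has average error at least $1/2-o(1)$ over the family. \qed

\subsection{Proof of Theorem~\ref{thm:syn}}

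Let $S\subsetneq T$ be the two collections, with $S$ an initial segment of $T$ if $\nu=1$. Superscripts indicate the collection, and $\Y_0=k$. Define the nonrandom integers
\[
x^\circ=\min_{i<j}\ell^S_{ij}(\B,2),\qquad x_1=\max(x^\circ,1).
\]
We show that the accuracy gained on $\cE(x_1)$ pays for the whole probability of its complement.

\emph{Levels.} Condition on training data in $\cE(x_1)$. If $x^\circ\ge1$, then $\cC_i(\hat\B,r(x^\circ))\subseteq\cC_i(\B,2r(x^\circ))$ for all $i$, so every pair has level at least $x^\circ$. In all cases, every certificate used for $S$ or $T$ has level at least $x_1$, and Lemma~\ref{lem:valid} applies to it. Moreover,
\begin{equation}\label{eq:check}
\check x^S\le x^\circ.
\end{equation}
Indeed, for $x>x^\circ$ we have $\cC_i(\B,2r(x))\subseteq\cC_i(\hat\B,3r(x))$, so $\check x^S\ge x$ would contradict the definition of $x^\circ$.

\emph{Changes of certificate.} Call a pair $k,l$ \emph{renewed} if it is decided for $T$, and either $\nu=N$ or $x^T_{kl}>x^S_{kl}$. By Step 4, any other pair is undecided for both collections or has the same certificate for both. Put $\delta_l=\delta(x^T_{kl})$. We always have $s^S_{kl}\ge s^T_{kl}$, and a renewed pair satisfies
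\[
s^S_{kl}-s^T_{kl}\ge\frac{e^{-x^T_{kl}}}{2K\nu}=8\delta_l.
\]
For $\nu=N$ this follows from $|T|\ge|S|+1$, and for $\nu=1$ from the increase in level.

Pass from $S$ to $T$ one pair at a time. A pair that is not renewed does not decrease $\omega_k$. A renewed pair multiplies $\omega_k$ by at least
\[
\frac{1-s^T_{kl}}{1-s^S_{kl}}\ge\frac1{1-8\delta_l}.
\]
This includes a newly decided pair, since lowering $u_k$ by one contributes a factor of at least $K/(K-1)\ge1/(1-s^S_{kl})$.

At every intermediate step, class $k$ wins all its decided pairs with probability at least $1-(K-1)\delta(1)\ge15/16$. Renewing a pair lowers this probability by at most $\delta_l$, and so multiplies it by at least $1-2\delta_l$. Let $\bar h_j$ be the conditional mean of $h_j$. Since $(1-2\delta_l)/(1-8\delta_l)\ge1+6\delta_l$,
\begin{equation}\label{eq:gain}
\bar h_k^T\ge\bar h_k^S\Big(1+6\sum_{l\text{ renewed}}\delta_l\Big),\qquad
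\bar h^S_k\ge\frac{15}{16}\cdot\frac{1-e^{-1}}{1+u_k^S}\ge\frac1{2(1+u_k^S)}.
\end{equation}

\emph{Parts (a) and (b).} The conditional accuracy is $\sigma\bar h_k$. Since $\check x^T\ge\check x^S$, \eqref{eq:check} gives $\sigma^T-\sigma^S\ge e^{-x_1}/(nN)$. By \eqref{eq:gain}, the conditional accuracy increases by at least $e^{-x_1}/(4KnN)$ on $\cE(x_1)$. Elsewhere it decreases by at most one. By Lemma~\ref{lem:valid},
\begin{equation}\label{eq:final}
L_n(S)-L_n(T)\ge\frac12\cdot\frac{e^{-x_1}}{4KnN}-\frac{e^{-x_1}}{8KnN}=0.
\end{equation}

\emph{Part (c).} The hypothesis and \eqref{eq:pop} imply $x^\circ\ge1$. On $\cE(x_1)$, all pairs are therefore decided at a common level of at least $x_1$, and \eqref{eq:gain} holds with $\bar h^S_k\ge1/2$. The conditional accuracy is $1/K+\sigma\Gamma$, where
\[
\Gamma=\Big(1-\frac1K\Big)\bar h_k-\frac1K\sum_{l\ne k}\bar h_l.
\]
Since $h_l>0$ requires $l$ to beat $k$, we have $\bar h^T_l\le\delta_l$ and $\Gamma^S\ge1/4-\delta(1)\ge1/(4K)$.

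Either all pairs are renewed or none is. In the first case, \eqref{eq:gain} gives $\Gamma^T-\Gamma^S\ge(3/2-1/2)\sum_l\delta_l\ge0$. In the second, all certificates are unchanged and $\Gamma$ is proportional to the common weight $\omega_k$, which increases. So $\Gamma^T\ge\Gamma^S\ge1/(4K)$, and \eqref{eq:final} follows as before. \qed

\subsection{Proof of Theorem~\ref{thm:limit}}

Condition on the labels and degrees, and normalize the degrees by their class averages $\bar\theta_c$. This replaces $\B_m(k,c)$ by $\bar\theta_k\bar\theta_c\B_m(k,c)$ and preserves proportionality of rows. With probability tending to one, the class sizes are of order $n$, the $\bar\theta_c$ are close to their positive mean, $\theta_0\in[a,b]$, and $\cE(1)$ holds. The last claim uses the first part of Lemma~\ref{lem:valid}, which involves only the distribution of each graph.

If $l\in[k]_S$, then for large $n$ the sets for $k$ and $l$ contain a common multiple of the two rows, so the pair is undecided. Otherwise the rows are linearly independent. At level $\lceil\log n\rceil$ the radius tends to zero, so any members $p,q$ of the two sets differ in some entry by at least $c_1a$, for a constant $c_1>0$. The corresponding block has $H_{1/2}\le1-c_1^2a^2/8$. As $na^2/\log n\to\infty$, Lemma~\ref{lem:poly}(ii) gives $x_{kl}\ge\log n$. Hence $\sigma\omega_k\to1/|[k]_S|$ in probability.

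Let $p=Ez$. If $k$ loses a decided pair, then \eqref{eq:cert} provides $w'$ with $\langle w',z\rangle_n-\Psi(w',p)\ge\log n$. Bounding $\Lambda$ below by the independent coupling and maximizing over $w'$ gives
\[
\sum_{m,c}n_c\operatorname{kl}(z_{mc},p_{mc})\ge\log n,
\]
where $\operatorname{kl}$ is the Bernoulli relative entropy. Each $z_{mc}$ is an average of independent Bernoulli variables. By the Chernoff bound and a union bound, this event has probability at most $2NKn^{-1/(NK)}\to0$. \qed

\subsection{Proof of Theorem~\ref{thm:general}}

Condition on the vertices used for training and the edges among them. The held-out vertices and vertex $0$, with their edges to the training vertices, are then i.i.d. Let $\alpha_m$ be the conditional accuracy of $\psi_m$. By Hoeffding's inequality, $\max_m|\hat\alpha_m-\alpha_m|\le\epsilon$ except with probability $1/(2KnN)$.

On this event, $\alpha_{j_M}$ is nondecreasing in $M$ and at least $1/K$. Each added graph therefore raises the accuracy of the final output by at least $1/(KnN)$. The event has probability at least $1/2$, so this gain covers the probability of its complement, which proves \eqref{eq:new}.

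By construction, $\hat\alpha_{j_M}\ge\max_{m\le M}\hat\alpha_m-2\epsilon$. On the same event, $\alpha_{j_M}\ge\max_{m\le M}\alpha_m-4\epsilon$. The complement and the abstention probability together contribute at most $2/n$. \qed

\end{document}
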